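\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\cS{{\cal S}}
\def\cB{{\cal B}}
\def\cG{{\cal G}}
\def\cO{{\cal O}}
\def\tr{{\rm Tr}}
\def\Diag{{\rm Diag}}
\def\lmax{\lambda_{\max}}
\def\lmin{\lambda_{\min}}

\title{Sharp Conditioning Thresholds for Inverse Covariance\\
Selection with Partially Known Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the largest eigenvalue of the $l_1$-penalized maximum
likelihood estimate of an $n\times n$ inverse covariance matrix with some
prescribed zeros. This eigenvalue governs the complexity bounds of dual
first-order methods. We show that every class of patterns closed under disjoint
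unions has a threshold for the condition number of the data: the worst-case
eigenvalue is bounded independently of $n$ below the threshold and is of order
$n$ above it. When each variable occurs in at most one constrained or penalized
pair, the threshold is exactly $3$. When it occurs in at most $d$ such pairs,
the threshold is $1+(2+o(1))/\sqrt d$. Further, we find the exact worst case up
to the threshold for conditionally independent groups, and we show that a
subgraph-closed family has threshold greater than $1$ if and only if its average
degrees are bounded. Finally, we obtain the same asymptotic threshold for the
smallest eigenvalue when all but $d$ off-diagonal entries in each row are known
to be zero.
\end{abstract}

\section{Introduction}

A Gaussian graphical model records conditional independence as zeros of the
inverse covariance matrix, and some of these zeros may be known before any data
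are seen. Dempster \cite{De72} introduced maximum likelihood estimation under
prescribed zeros, while d'Aspremont et al.\ \cite{DaBaEl08} and Yuan and Lin
\cite{YuLi07} used an $l_1$ penalty to discover unknown ones. Lu \cite{Lu10}
studied the combined problem
\begin{equation}\label{prob}
\begin{array}{rl}
\max\limits_X & \log\det X-\langle\Sigma,X\rangle
-\sum\limits_{(i,j)\notin\Omega}\rho_{ij}|X_{ij}|\\[10pt]
\mbox{s.t.} & X\succ0,\ \ X_{ij}=0,\ \forall (i,j)\in\Omega,
\end{array}
\end{equation}
where $\Sigma$ is a sample covariance matrix, $\Omega$ is a symmetric set of
off-diagonal positions, $\rho_{ij}=\rho_{ji}\ge0$, and
$S:=\Sigma+\Diag(\rho)\succ0$. After rescaling we may suppose that
$I\preceq S\preceq\kappa I$, where $\kappa$ bounds the condition number of $S$.

Lu replaced the constraints by finite penalties and applied first-order methods
to the dual. These methods need an upper bound $\beta$ on the largest eigenvalue
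of the solution. The Lipschitz constant of the dual gradient is proportional to
$\beta^2$, and the iteration bound for Nesterov's method is proportional to
$\beta$. When $\lmin(S)=1$, the a priori bound $\beta_\rho$ of \cite{Lu10} is
at least $1+\log\det S$, which is usually of order $n$. The bounds of
\cite{Lu09} for a uniform penalty also grow linearly with $n$ in general. The
adaptive methods of these two papers rest on the observation that the true
eigenvalue tends to be much smaller. This suggests a question. \emph{If $S$ is
well conditioned and each variable occurs in only a few constrained or penalized
pairs, does the largest eigenvalue of the solution stay bounded as $n$ grows?}
With no such pairs the solution is $S^{-1}$, and the eigenvalue is at most $1$.

Later work has confirmed the importance of the spectrum of the solution. Guillot
et al.\ \cite{GuRaRo12} related the linear rate of a proximal gradient method to
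its condition number, which they estimated by the bounds of \cite{Lu09}. Zhang
et al.\ \cite{ZhFaSo18} bounded the conditioning of Newton systems in terms of
its smallest eigenvalue and the initial point. Statistical analyses such as
\cite{RaWaRaYu11} control the solution when $S$ is entrywise close to a matrix
with a sparse inverse, which we do not assume. The results closest to ours
concern explicit entrywise operations. Guillot and Rajaratnam \cite{GuRa15} gave
bounds on the condition number under which such operations preserve positive
definiteness. Davidson and Donsig \cite{DaDo07} determined the order of the
largest Schur multiplier norm on a given pattern, and van Dam et al.\
\cite{DaHaKo14} showed that incidence graphs of projective planes maximize the
nuclear norm per vertex among regular graphs of their degree. The last two
results describe the linearization of (\ref{prob}) at $S=I$. They suggest the
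scale $1/\sqrt d$ and one of our examples, but they do not control the solution
once it is far from $I$.

In this paper, we show that the answer to the question changes abruptly at a
critical value of $\kappa$, and we locate this value. To our knowledge, no such
threshold has been identified before. The results are as follows.
\begin{itemize}
\item[(i)] Every class of patterns closed under disjoint unions has a threshold
$\kappa^*$. The worst-case eigenvalue is at most $1/(1-\kappa/\kappa^*)$ for
$\kappa<\kappa^*$, and is of order $n$ for $\kappa>\kappa^*$
(Theorem \ref{dichotomy}).
\item[(ii)] Suppose the prior knowledge consists of statements, on disjoint sets
of variables, that at most $k$ groups are conditionally independent. Then
$\kappa^*=2+1/(k-1)$. We find the exact worst case for all $\kappa\le\kappa^*$.
At $\kappa=\kappa^*$ it is of order $\sqrt n$ (Theorem \ref{groups}).
\item[(iii)] A subgraph-closed family has $\kappa^*>1$ if and only if its
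average degrees are bounded (Theorem \ref{families}).
\item[(iv)] For patterns of maximum degree $d$ with arbitrary penalties,
$\kappa^*=1+(2+o(1))/\sqrt d$. At $\kappa=1+2c/\sqrt d$ with $c<1$, the
worst-case eigenvalue tends to $1/(1-c)$ as $d\to\infty$ (Theorem \ref{degree}).
\item[(v)] If instead the complement of $\Omega$ has maximum degree $d$, the
smallest eigenvalue has a transition at the same asymptotic location
(Theorem \ref{cosparse}).
\end{itemize}
The upper bounds in (iii) and (iv) do not depend on the size of the penalties.
Below the threshold they therefore replace $\beta_\rho$ by one constant in all
the penalty subproblems of \cite{Lu10}.

Subsection \ref{notation} fixes notation, and Section \ref{main} proves the five
results in the order listed. Section \ref{numerical} evaluates the exact formula
in the simplest case. Section \ref{conclusion} discusses what remains open.

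\subsection{Notation}\label{notation}

We write $\cS^n$ for the real symmetric $n\times n$ matrices, $\preceq$ for the
semidefinite order, and $\langle A,B\rangle=\tr(AB^T)$. The Euclidean and
operator norms are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius
norm. The product $A\ast B$, the absolute value $|A|$ and the inequality
$A\le B$ are entrywise. The coordinate vectors are $e_i$, the matrix of all ones
is $J$, and $\Diag(\cdot)$ is the diagonal matrix formed from a vector or from
the diagonal of a matrix. Given $\kappa>1$, we always put
\[
r=(\kappa-1)/2,\qquad m=1+r.
\]
Thus $I\preceq S\preceq\kappa I$ means that $S=mI+rK$ with $K\in\cS^n$ and
$\|K\|\le1$. For matrices, $\cO(\cdot)$ refers to the operator norm. Implied
constants never depend on $n$, $d$ or $r$.

\section{Conditioning thresholds}\label{main}

In this section, we first prove that a threshold exists (Subsection
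\ref{existence}). We then compute it for conditionally independent groups
(Subsection \ref{sec-groups}), study it for general sparse patterns (Subsection
\ref{sec-sparse}), and turn to patterns with a sparse complement (Subsection
\ref{sec-cosparse}).

\subsection{Existence of a threshold}\label{existence}

It is convenient to treat constraints as infinite penalties.

\begin{definition}
The \emph{weight matrix} of (\ref{prob}) is given by $\omega_{ii}=0$, by
$\omega_{ij}=\infty$ for $(i,j)\in\Omega$, and by $\omega_{ij}=\rho_{ij}$
otherwise. Its \emph{pattern} is the graph of pairs with $\omega_{ij}>0$. It is
\emph{pure} if all its entries are $0$ or $\infty$. We call $(S,\omega)$ a
\emph{$\kappa$-instance} if $I\preceq S\preceq\kappa I$.
\end{definition}

Problem (\ref{prob}) depends only on $(S,\omega)$ and has a unique solution
\cite{Lu10}. We denote it by $X$, and set
\[
W=X^{-1},\qquad\Delta=W-S,\qquad\cB(\omega)=\{Z\in\cS^n:\ |Z|\le\omega\}.
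\]

\begin{proposition}\label{kkt}
A matrix $X\succ0$ solves (\ref{prob}) if and only if $\Delta=X^{-1}-S$ satisfies
\begin{equation}\label{opt}
\Delta\in\cB(\omega),\qquad \Delta\ast X=\omega\ast|X|,
\end{equation}
where $\infty\cdot0=0$. This $\Delta$ is the unique maximizer of
$\log\det(S+Z)$ over $Z\in\cB(\omega)$ with $S+Z\succ0$. For a
$\kappa$-instance, $(\kappa n)^{-1}I\preceq X\preceq nI$, and $X$ and $\Delta$
depend continuously on $S$.
\end{proposition}

\begin{proof}
The first two statements are the standard optimality conditions and dual of
(\ref{prob}). Since $\langle\Delta,X\rangle\ge0$ and $\Delta$ has zero diagonal,
we have $\tr X\le\langle S,X\rangle\le n$ and $\tr W=\tr S\le\kappa n$. These
bounds confine $X$ to a compact set of positive definite matrices. Condition
(\ref{opt}) is preserved under limits, so uniqueness gives continuity.
\end{proof}

Note that $\Delta=0$ when $S$ is a multiple of $I$. We will often join $S$ to
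such a matrix by a segment and use continuity along it.

\begin{definition}
A \emph{class} is a set of weight matrices that contains the $1\times1$ zero
matrix and is closed under direct sums and positive multiples. Let
$\Lambda(n,\kappa)$ be the supremum of $\lmax(X)$ over its $\kappa$-instances of
order $n$. Let $\delta(\kappa)$ be the supremum of $\lmax(-\Delta)$ over its
$\kappa$-instances of all orders. The \emph{threshold} of the class is
$\kappa^*=\sup\{\kappa\ge1:\delta(\kappa)<1\}$.
\end{definition}

\begin{theorem}\label{dichotomy}
For every class, the following statements hold.
\begin{itemize}
\item[(i)] If $\kappa<\kappa^*$, then
$\sup_n\Lambda(n,\kappa)=1/(1-\delta(\kappa))\le1/(1-\kappa/\kappa^*)$.
\item[(ii)] If $\kappa>\kappa^*$, then there is $\gamma>0$ such that
$\gamma n\le\Lambda(n,\kappa)\le n$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Multiplying $(S,\omega)$ by $t\ge1$ turns a $\kappa$-instance into a
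$t\kappa$-instance and multiplies $\Delta$ by $t$. Hence $\delta(\kappa)/\kappa$
is nondecreasing. It follows that $\delta(\kappa)\le\kappa/\kappa^*$ for
$\kappa<\kappa^*$ and that $\delta(\kappa)>1$ for $\kappa>\kappa^*$. The upper
bounds now follow from $W\succeq(1-\delta(\kappa))I$ and Proposition \ref{kkt}.

For the lower bounds, take a $\kappa$-instance $(S,\omega)$ of order $p$ in the
class, with dual solution $\bar\Delta$. Put $\bar\delta=\lmax(-\bar\Delta)$ and
$f(Z)=\log\det(S+Z)$. Form a new $\kappa$-instance from $N$ copies of $\omega$
and the matrix
\[
(I_N-J_N/N)\otimes S+(J_N/N)\otimes I_p .
\]
Its dual solution is block diagonal and, being unique, is invariant under
permutations of the copies. It therefore equals $I_N\otimes\Delta_N$, where
$\Delta_N$ maximizes $(N-1)f(Z)+\log\det(I+Z)$ over $\cB(\omega)$. The
eigenvalues of $Y=(I+\Delta_N)^{-1}$ are eigenvalues of the primal solution, so
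$\Lambda(Np,\kappa)\ge\|Y\|$. Concavity of $f$ and optimality of $\Delta_N$ give
\begin{align}
(N-1)\bigl(f(\bar\Delta)-f(\Delta_N)\bigr)
&\le(N-1)\langle\nabla f(\Delta_N),\bar\Delta-\Delta_N\rangle
\le\langle Y,\Delta_N-\bar\Delta\rangle\nonumber\\
&=p-\langle Y,I+\bar\Delta\rangle\le p+(\bar\delta-1)\tr Y.\label{replica}
\end{align}
All $\Delta_N$ lie in the set $\{Z\in\cB(\omega):Z\succeq-I\}$, which is compact
because its members have zero diagonal.

If $\bar\delta<1$, then (\ref{replica}) gives $f(\Delta_N)\to f(\bar\Delta)$.
Hence $\Delta_N\to\bar\Delta$ and $\|Y\|\to1/(1-\bar\delta)$, which proves (i).
If $\bar\delta>1$, then $\bar\Delta$ lies outside the compact set. So
$f(\bar\Delta)-f(\Delta_N)\ge\gamma_0$ for some $\gamma_0>0$ independent of $N$,
and (\ref{replica}) gives
\[
\|Y\|\ge\frac{(N-1)\gamma_0-p}{p(\bar\delta-1)}.
\]
Since $\Lambda(n,\kappa)$ is at least $1$ and is nondecreasing in $n$, this
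proves (ii).
\end{proof}

In this construction, the $N-1$ ordinary modes determine $\Delta$ until the
remaining mode becomes almost singular. The effect resembles condensation in the
spherical model of Berlin and Kac \cite{BeKa52}.

\subsection{Conditionally independent groups}\label{sec-groups}

In this subsection, the variables are partitioned into $N$ blocks, and each
block is partitioned into at most $k$ groups of arbitrary sizes, where $k\ge2$.
The groups within a block are declared independent given the variables outside
that block. Thus $\omega$ is pure, and $\Omega$ consists of the pairs that lie
in the same block and in different groups. Unconstrained variables may be
collected in a block with one group.

We begin with a reduction to a single block, valid for any weight matrix.

\begin{proposition}\label{local}
Consider a $\kappa$-instance with $\Delta\succeq-I$, and let $V$ be a union of
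components of its pattern. Then there is a matrix $C$ with
$I\preceq C\preceq\kappa I$ such that $X_{VV}=(C+\Delta_{VV})^{-1}$ and
\begin{equation}\label{schur}
z^TWz\ge z_V^T(C+\Delta_{VV})z_V\qquad\mbox{for all }z.
\end{equation}
\end{proposition}

\begin{proof}
Let $U$ be the complement of $V$. Since $\Delta_{VU}=0$, the Schur complement of
$W_{UU}$ in $W$ is $C+\Delta_{VV}$, where
\[
x^TCx=\min\{z^TSz+z_U^T\Delta_{UU}z_U:\ z_V=x\}.
\]
This minimum is at least $\|x\|^2$, because $S\succeq I$ and
$\Delta_{UU}\succeq-I$. The choice $z_U=0$ shows that it is at most
$\kappa\|x\|^2$.
\end{proof}

Let $h=1-1/k$. For $\kappa>1$, let $\lambda_N(\kappa)$ be the root $\lambda\ge1$
of
\begin{equation}\label{root}
(\lambda-1)\left(1+\frac{N}{(\kappa-1)\lambda}\right)=(N-1)h.
\end{equation}
The left side increases from $0$ to $\infty$ on $[1,\infty)$, so the root is
unique.

\begin{theorem}\label{groups}
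If $1<\kappa\le2+1/(k-1)$, then every $\kappa$-instance of the above form
satisfies $\lmax(X)\le\lambda_N(\kappa)$. For every $\kappa>1$, some such
instance of order $kN$ has $\lmax(X)=\lambda_N(\kappa)$. The threshold of the
class is $\kappa^*=2+1/(k-1)$, and as $N\to\infty$,
\[
\lambda_N(\kappa)\sim
\begin{cases}
1/(1-h(\kappa-1)),&\kappa<\kappa^*,\\
\sqrt{hN},&\kappa=\kappa^*,\\
(h-1/(\kappa-1))N,&\kappa>\kappa^*.
\end{cases}
\]
\end{theorem}

\begin{proof}
Write $\epsilon=\kappa-1$. The hypothesis of the first statement is
$h\epsilon\le1$. Suppose for the moment that $\Delta\succeq-I$, and apply
Proposition \ref{local} to a block $V$. Let $Q=C-I$, and let $Q_0$ be obtained
from $Q$ by setting the entries between different groups to zero. The matrix
$X_{VV}$ vanishes between groups, hence so does its inverse $C+\Delta_{VV}$. As
$\Delta$ vanishes within groups, we get $-\Delta_{VV}=Q-Q_0$. We have
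$0\preceq Q\preceq\epsilon I$, and $Q\preceq kQ_0$ by the Cauchy--Schwarz
inequality. Therefore
\begin{equation}\label{pinch}
-\Delta_{VV}\preceq h\epsilon I,\qquad
C+\Delta_{VV}=I+Q_0\succeq I-\frac{\Delta_{VV}}{k-1}.
\end{equation}
Now let $\Delta(t)$ be the dual solution for $I+t(S-I)$, $0\le t\le1$. By the
first inequality, $\Delta(t)\succeq-I$ implies $\Delta(t)\succeq-tI$. Thus the
continuous function $\lmax(-\Delta(t))$, which starts at $0$, cannot reach $1$
for $t<1$. So $\Delta\succeq-I$ does hold, and with it (\ref{schur}) and
(\ref{pinch}).

Let $\eta=\lmin(W)$, and let $u$ be a corresponding unit eigenvector. We may
assume $\eta<1$. Let $u_\nu$ agree with $u$ on block $\nu$ and vanish elsewhere,
and put $z_\nu=u_\nu+\tau u$ with $\tau>0$. Since
$-u^T\Delta u\ge1-\eta$, relations (\ref{schur}) and (\ref{pinch}) yield
\[
\sum_\nu z_\nu^TWz_\nu\ge(1+\tau)^2\left(1-\frac{u^T\Delta u}{k-1}\right)
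\ge(1+\tau)^2\left(\eta+\frac{1-\eta}{h}\right).
\]
On the other hand, this sum equals
$\sum_\nu u_\nu^TWu_\nu+(2\tau+N\tau^2)\eta$. Put $P=S-I\succeq0$. Because $W-P$
is block diagonal,
\begin{align*}
\sum_\nu u_\nu^TWu_\nu&=\eta+\sum_\nu u_\nu^TPu_\nu-u^TPu\\
&\le\eta+\sum_\nu(u_\nu-u/N)^TP(u_\nu-u/N)\le\eta+\epsilon(1-1/N).
\end{align*}
Combining these estimates, we obtain
\[
(1+\tau)^2(1-\eta)/h\le(N-1)(\epsilon/N+\tau^2\eta).
\]
With $\tau=\epsilon/(N\eta)$ this becomes
$(1-\eta)(N/\epsilon+1/\eta)\le(N-1)h$, which says that
$1/\eta\le\lambda_N(\kappa)$.

For attainment, let $\kappa>1$ be arbitrary and let every block consist of $k$
single variables. Put $\eta=1/\lambda_N(\kappa)$, $t=(1-\eta)/(k-1)$ and
\begin{equation}\label{example}
S=I+\epsilon\,(I_N-J_N/N)\otimes(J_k/k),\qquad
\Delta=-t\,I_N\otimes(J_k-I_k).
\end{equation}
Then $S+\Delta$ acts as $\eta$ on constant vectors, as $\epsilon+\eta$ on
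blockwise constant vectors with sum zero, and as $1+t$ on the orthogonal
complement of these. Each entry of its inverse on $\Omega$ equals
\[
\frac1k\left(\frac1{N\eta}+\frac{N-1}{N(\epsilon+\eta)}-\frac1{1+t}\right).
\]
This vanishes exactly when $1+t-\eta=(N-1)\epsilon\eta/(\epsilon+N\eta)$. Since
$1+t-\eta=(1-\eta)/h$, that is equation (\ref{root}). So (\ref{opt}) holds and
$\lmax(X)=1/\eta$. The three asymptotic formulas follow by solving
(\ref{root}), and they identify the threshold by Theorem \ref{dichotomy}.
\end{proof}

\subsection{General sparse patterns}\label{sec-sparse}

In this subsection, the pattern may be connected and the weights are arbitrary.
We use two classical norm bounds.
\begin{itemize}
\item[(N1)] If every row of $M$ has at most $d$ nonzero entries and every column
has norm at most $\sigma$, then $\|M\|\le\sigma\sqrt d$. Indeed,
$\|Mx\|^2\le d\sum_{i,j}M_{ij}^2x_j^2$.
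\item[(N2)] If $L_{ij}=a_i^Tb_j$ with $\|a_i\|\|b_j\|\le\sigma$ for all $i,j$,
then $\|L\ast K\|\le\sigma\|K\|$. This is the factorization bound for Schur
multipliers (see \cite{DaDo07}).
\end{itemize}
We first show that the columns of $\Delta$ are short whenever $\|\Delta\|$ is
bounded away from $1$.

\begin{proposition}\label{columns}
If a $\kappa$-instance has $\|\Delta\|\le s<1$, then every column of $\Delta$
has norm at most $r/\sqrt{1-s^2}$.
\end{proposition}

\begin{proof}
Let $g=\Delta e_i$ and $x=Xe_i/X_{ii}=e_i+y$. Then $g_i=y_i=0$, and $g^Ty\ge0$
by (\ref{opt}). The vector $Wx=me_i+g+my+\Delta y+rKx$ is a multiple of $e_i$.
Deleting its $i$th coordinate gives $\|g+my\|\le s\|y\|+r\|x\|$. By the
Cauchy--Schwarz inequality,
\[
\|g\|^2+m^2\|y\|^2\le(s\|y\|+r\|x\|)^2
\le m\|y\|^2+\frac{r^2(1+\|y\|^2)}{1-s^2/m}.
\]
The coefficient of $\|y\|^2$ on the right is at most $m+r^2/(1-1/m)=m^2$. Hence
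$\|g\|^2\le r^2/(1-s^2/m)\le r^2/(1-s^2)$.
\end{proof}

This already gives an explicit bound that is independent of $n$.

\begin{proposition}\label{explicit}
If the pattern has maximum degree at most $d$ and $\kappa<1+1/\sqrt d$, then
$\|\Delta\|<1/\sqrt2$ and $\lmax(X)<2+\sqrt2$. The same conclusion holds if every
subgraph of the pattern has average degree at most $k$ and
$\kappa<1+1/(2\sqrt k)$.
\end{proposition}

\begin{proof}
If $s=\|\Delta\|<1$, then Proposition \ref{columns} and (N1) give
$s^2(1-s^2)\le dr^2<1/4$. So $\|\Delta\|$ never equals $1/\sqrt2$ on the segment
from $mI$ to $S$, and the first statement follows. In the second case, delete
vertices of degree at most $k$ one at a time. This splits the entries of
$\Delta$ as $T+T^T$, where each row of $T$ has at most $k$ nonzero entries.
Applying (N1) to $T$, we can repeat the argument with $4k$ in place of $d$.
\end{proof}

\subsubsection{Families with a nontrivial threshold}

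We next prove a converse. We use the theorem of K\"uhn and Osthus \cite{KuOs04}
that, for every $k$, each graph of sufficiently large average degree has a
subgraph of average degree at least $k$ with no cycle of length four.

\begin{theorem}\label{families}
Let $\cG$ be a family of graphs closed under subgraphs and disjoint unions. The
class of weight matrices with pattern in $\cG$ has $\kappa^*>1$ if and only if
the average degrees of the graphs in $\cG$ are bounded. The same holds for its
subclass of pure weight matrices.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{explicit}. Suppose the average degrees
are unbounded, and fix $k$. By \cite{KuOs04} and passage to subgraphs, $\cG$
contains a bipartite graph of minimum degree at least $k$ with no four-cycle.
Call its sides $U$ and $V$, with $|U|\ge|V|$. Delete edges until every vertex of
$U$ has degree $k$, and discard isolated vertices. Let $B$ be the $U\times V$
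incidence matrix, and let $d_j$ be the degree of $j\in V$.

We first find $K_0$ with $\|K_0\|\le1$ and $\|B\ast K_0\|\ge\sqrt{k/2}$. Let
$\tilde B=B\,\Diag(d_j^{-1/2})$ and $\Gamma=\tilde B^T\tilde B$, and let
$\tilde B=K_0\Gamma^{1/2}$ be the polar decomposition. The numbers
$\pi_j=d_j/(k|U|)$ sum to $1$, and $\Gamma_{jj}=1$. Each $l\in V$ shares a
neighbor with $(k-1)d_l$ other vertices $j$, and for these
$\Gamma_{jl}^2=1/(d_jd_l)$. Hence
\[
\sum_j\pi_j(\Gamma^2)_{jj}=1+\frac{(k-1)|V|}{k|U|}\le2.
\]
The functional $\varphi\mapsto\sum_j\pi_j\varphi(\Gamma)_{jj}$ is thus a
probability measure on $[0,\infty)$ with mean $1$ and second moment at most $2$.
H\"older's inequality gives $\sum_j\pi_j(\Gamma^{1/2})_{jj}\ge1/\sqrt2$. For the
unit vectors $x_i=|U|^{-1/2}$ and $y_j=\sqrt{\pi_j}$, the identity
$K_0^T\tilde B=\Gamma^{1/2}$ now yields
\[
x^T(B\ast K_0)y=\sqrt k\sum_j\pi_j(\Gamma^{1/2})_{jj}\ge\sqrt{k/2}.
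\]

Assume that the pure subclass has $\delta(\kappa_0)<1$ for some $\kappa_0>1$.
Below, implied constants depend only on $\delta(\kappa_0)$. Let $A$ and $K$ be
the symmetric matrices with zero diagonal blocks and with $U\times V$ blocks $B$
and $K_0$. Let $\Omega$ be the support of $A$, and let $S=mI+rK$ with
$0<r\le(\kappa_0-1)/2$. Since the pattern is bipartite,
$\|\Delta\|=\lmax(-\Delta)\le\delta(\kappa_0)$. Thus $\|X\|=\cO(1)$, and by
Proposition \ref{columns} the columns of $\Delta$ and of $E=\Delta+rK$ have norm
$\cO(r)$. From $m^2X=mI-E+EXE$ and $A\ast X=0$ we get
\begin{equation}\label{second}
\Delta+rA\ast K=A\ast(EXE).
\end{equation}
Let $P_j$ project onto the coordinates adjacent to a vertex $j$. Outside column
$j$, the rows of $P_j\Delta$ have disjoint supports, as there is no four-cycle.
Hence $\|P_j\Delta\|=\cO(r)$ and $\|P_jE\|=\cO(r)$. So column $j$ of the right
side of (\ref{second}), which is $P_jEXEe_j$, has norm $\cO(r^2)$. Applying (N1)
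to its $U\times V$ block, we obtain
\[
r\sqrt{k/2}\le1+\cO(r^2\sqrt k).
\]
This is false for a small fixed $r$ and large $k$. Therefore $\kappa^*=1$ for
the pure subclass, and hence for the full class.
\end{proof}

\subsubsection{The threshold for bounded degree}

Proposition \ref{explicit} turns out to miss the threshold by a factor of two in
$\kappa-1$. The loss comes from the factor $1/\sqrt{1-s^2}$ in Proposition
\ref{columns}. We remove it by averaging the optimality conditions with weights
made from a Perron vector. A small power of these weights nearly commutes with
$\Delta$, as in the conjugation method of Combes and Thomas \cite{CoTh73}. We
state the estimate in a form that will also serve in Subsection
\ref{sec-cosparse}.

\begin{proposition}\label{key}
Fix $s<1$ and $C_0\ge1$. Let $d$ be sufficiently large and $0<\xi\le d^{-1/2}$.
Suppose that $Y,K\in\cS^n$ and a real $n\times n$ matrix $F$ satisfy
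\[
\|Y\|\le s,\quad\|K\|\le1,\quad\|F\|\le C_0,\quad
\|Ye_j\|\le C_0\xi,\quad\|Fe_j\|\le C_0\xi\quad\mbox{for all }j,
\]
and that each row of $Y$ has at most $d$ nonzero entries. Let $R=(I+Y)^{-1}$ and
$M\in\{I,R\}$. If
\begin{equation}\label{sign}
Y\ast(RY+\xi MK+\xi F)\le0,
\end{equation}
then $\|Y\|\le(1+\cO(\log\log d/\log d))\,\xi\sqrt d$, where the implied
constant depends only on $s$ and $C_0$.
\end{proposition}

\begin{proof}
Let $\theta=\log\log d/\log d<1/2$, so that
$\xi\le\xi^{2\theta}\le1/\log d\le\theta$. The row sums of $|Y|$ are at most
$C_0\xi\sqrt d\le C_0$. For $0<\epsilon\le1$, let $v$ be the positive unit
Perron vector of $|Y|+\epsilon J/n$. Then
\[
|Y|v\le(C_0+1)v,\qquad v^T|Y|v\ge\|Y\|-\epsilon .
\]
Put $D=\Diag(v)$. For matrices $A$ and $B$ define
\[
\widehat A=D^\theta AD^{1-\theta},\qquad
[A,B]=\langle\widehat A,\widehat B\rangle
=\sum_{i,j}A_{ij}B_{ij}v_i^{2\theta}v_j^{2-2\theta}.
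\]
Young's inequality gives
\begin{equation}\label{young}
v_i^{2\theta}v_j^{2-2\theta}\le\theta v_i^2+(1-\theta)v_j^2 ,
\end{equation}
and hence $\|\widehat Y\|_F\le C_0\xi$ and $\|\widehat K\|_F\le1$.

We first show that $D^\theta$ nearly commutes with $Y$. For $x>0$, convexity in
$\theta$ gives $|x^\theta-1|\le2\theta(x^{1/2}+x^{-1/2})$. So
$|D^\theta YD^{-\theta}-Y|\le2\theta G$, where
\[
G_{ij}=|Y_{ij}|\left(\sqrt{v_i/v_j}+\sqrt{v_j/v_i}\right).
\]
The symmetric nonnegative matrix $G$ satisfies
$G\sqrt v\le(2C_0+1)\sqrt v$, so $\|G\|\le2C_0+1$. It follows that
$D^\theta YD^{-\theta}=Y+\cO(\theta)$ and
$D^\theta RD^{-\theta}=R+\cO(\theta)$. If $\Phi$ is any fixed polynomial in $Y$
and $R$, then $\Phi$ is symmetric, and consequently
\begin{equation}\label{move}
[A,\Phi B]\ \mbox{ and }\ [\Phi A,B]\ \mbox{ both equal }\
\langle\widehat A,\Phi\widehat B\rangle
+\cO(\theta\|\widehat A\|_F\|\widehat B\|_F).
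\end{equation}

By (\ref{sign}), we have $[Y,RY]+\xi[Y,MK]+\xi[Y,F]\le0$. Write $M=I-Y+YZ$,
where $Z=I$ if $M=I$ and $Z=YR$ if $M=R$, and set $L=YZY$. Relations
(\ref{move}) and (\ref{young}) give
\begin{align*}
[Y,RY]&=\langle\widehat Y,R\widehat Y\rangle+\cO(\theta\xi^2),\\
[Y,MK]&=\langle(I-Y)\widehat Y,\widehat K\rangle+[L,K]+\cO(\theta\xi),\\
|[Y,F]|&\le\sum_{i,j}|Y_{ij}F_{ij}|(\theta v_i^2+v_j^2)
\le C_0^2(\theta\xi+\xi^2)=\cO(\theta\xi).
\end{align*}
It remains to bound $[L,K]$. The columns of $L$ have norm $\cO(\xi)$, so
$L\ast K$ has norm $\cO(\xi)$ as an operator on $l_1$. Since
$L_{ij}=(Ye_i)^TZYe_j$, it has norm $\cO(\xi^2)$ on $l_2$ by (N2). By the
Riesz--Thorin theorem, its norm on $l_{1/(1-\theta)}$ is
$\cO(\xi^{1+2\theta})$. The vector $(v_j^{2-2\theta})$ has norm one in this
space, and $(v_i^{2\theta})$ has norm one in its dual. Therefore
$[L,K]=\cO(\xi^{1+2\theta})=\cO(\theta\xi)$.

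Collecting these estimates, we find
\[
2\langle\widehat Y,R\widehat Y\rangle
\le2\xi\|(I-Y)\widehat Y\|_F+\cO(\theta\xi^2)
\le\xi^2+\|(I-Y)\widehat Y\|_F^2+\cO(\theta\xi^2).
\]
Because $\|Y\|<1$, we have
\[
2R-(I-Y)^2=I+(I-Y)Y^2R\succeq I,
\]
and so $\|\widehat Y\|_F^2\le(1+\cO(\theta))\xi^2$. Finally, the Cauchy--Schwarz
inequality and (\ref{young}) give
\[
\|Y\|-\epsilon\le\sum_{i,j}|\widehat Y_{ij}|\,v_i^{1-\theta}v_j^{\theta}
\le\|\widehat Y\|_F\Bigl(\sum_{Y_{ij}\ne0}v_i^{2-2\theta}v_j^{2\theta}\Bigr)^{1/2}
\le\|\widehat Y\|_F\sqrt d .
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

We can now locate the threshold.

\begin{theorem}\label{degree}
Let $\kappa_d$ be the threshold of the class of weight matrices whose pattern
has maximum degree at most $d$. Then $\kappa_1=3$, $\kappa_d\ge1+1/\sqrt d$ for
all $d$, and
\[
\kappa_d=1+\frac{2+o(1)}{\sqrt d}\qquad\mbox{as }d\to\infty.
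\]
Moreover, for each fixed $c\in(0,1)$,
\[
\lim_{d\to\infty}\ \sup_n\Lambda(n,1+2c/\sqrt d)=\frac1{1-c}.
\]
The same statements hold for the subclass of pure weight matrices.
\end{theorem}

\begin{proof}
Let $d=1$ and suppose $\Delta\succeq-I$. On an edge $\{i,j\}$, Proposition
\ref{local} turns $\Delta_{ij}X_{ij}\ge0$ into
$\Delta_{ij}(C_{ij}+\Delta_{ij})\le0$. Hence $|\Delta_{ij}|\le|C_{ij}|\le r$ and
$\|\Delta\|\le r$. By continuity, $\delta(\kappa)\le r<1$ for $\kappa<3$.
Together with Theorem \ref{groups} for $k=2$, this gives $\kappa_1=3$. The bound
for all $d$ is Proposition \ref{explicit}.

Now let $\kappa=1+2c/\sqrt d$ with $c<1$, fix $s\in(c,1)$, and suppose
$\|\Delta\|\le s$. Put $Y=\Delta/m$, $\xi=r/m$ and $X'=mX=(I+Y+\xi K)^{-1}$. The
identity $X'=R-\xi RKX'$ can be written as
\[
X'=I-RY-\xi RK-\xi F,\qquad F=RK(X'-I)=-RKX'(Y+\xi K).
\]
Since $Y\ast X'\ge0$ and $Y\ast I=0$, condition (\ref{sign}) holds with $M=R$.
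The other hypotheses of Proposition \ref{key} follow from Proposition
\ref{columns} and $\|X'\|\le m/(1-s)$. Hence $\|\Delta\|\le c+o(1)$, which is
less than $s$ for large $d$. By continuity on the segment from $mI$ to $S$, this
bound holds for every $\kappa$-instance. Thus
\begin{equation}\label{upper}
\delta(1+2c/\sqrt d)\le c+o(1)\qquad\mbox{for }c<1.
\end{equation}

For the reverse estimate, let $c>0$ be arbitrary and fix $0<s<c$ with $s\le1$.
Let $q$ be the largest prime with $q+1\le d$, so that $q/d\to1$. Let $A$ be the
adjacency matrix of the point--line incidence graph of the projective plane over
the field with $q$ elements. This graph is bipartite, $(q+1)$-regular and
edge-transitive. Its eigenvalues are $\pm(q+1)$, each simple, and $\pm\sqrt q$,
each of multiplicity $q^2+q$ (see \cite{DaHaKo14}). Take the pure weight matrix
with this pattern. Let $S$ act as $\kappa$ on the positive eigenspaces of $A$
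and as $1$ on the negative ones.

For $0\le t<\kappa/(q+1)$, the matrix $(S-tA)^{-1}$ is positive definite. It is
a polynomial in $A$, and so is constant on the edges. By Proposition \ref{kkt},
it is the solution as soon as $\psi(t)=\tr(A(S-tA)^{-1})/(q+1)$ vanishes. Here
\[
\psi(t)=\frac1{\kappa-t(q+1)}-\frac1{1+t(q+1)}
-\frac{q^{3/2}(\kappa-1-2t\sqrt q)}{(\kappa-t\sqrt q)(1+t\sqrt q)}.
\]
At $t=s/(q+1)$, the first fraction is at most $1/(\kappa-1)=\cO(\sqrt d)$ and
the last is $(2(c-s)+o(1))d$. So $\psi$ is negative there for large $d$. Since
$\psi(t)\to\infty$ as $t\to\kappa/(q+1)$, it has a zero $t>s/(q+1)$. Then
$\Delta=-tA$, and therefore
\begin{equation}\label{lower}
\delta(1+2c/\sqrt d)>s\qquad\mbox{for all large }d.
\end{equation}
Relation (\ref{upper}), together with (\ref{lower}) for $c>1$ and $s=1$, gives
the formula for $\kappa_d$. For $c<1$ the two relations give
$\delta(1+2c/\sqrt d)\to c$, and Theorem \ref{dichotomy}(i) gives the stated
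limit. All the examples used are pure.
\end{proof}

\begin{remark}
A small dense penalty can be allowed. Suppose $\omega=\omega'+\omega''$, where
the supports are disjoint and $\|\omega''\|\le\sigma<1$. Let $\Delta''$ be the
part of $\Delta$ on the support of $\omega''$. Then $\|\Delta''\|\le\sigma$, and
by (\ref{opt}) the matrix $X$ also solves the instance $(S+\Delta'',\omega')$.
So our upper bounds for $\omega'$ apply to $(1-\sigma)X$, with $\kappa$ replaced
by $(\kappa+\sigma)/(1-\sigma)$.
\end{remark}

\subsection{Patterns with a sparse complement}\label{sec-cosparse}

In this subsection, almost all pairs are known to be conditionally independent.
The sparse matrix is now $X$, and the transition appears at the lower end of its
spectrum.

\begin{theorem}\label{cosparse}
Fix $c>0$ and let $\kappa=1+2c/\sqrt d$. Consider the $\kappa$-instances in
which each row has at most $d$ off-diagonal positions outside $\Omega$, with
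arbitrary penalties on these positions.
\begin{itemize}
\item[(i)] If $c<1$, then $(1-c-o(1))I\preceq X\preceq(1+c+o(1))I$ as
$d\to\infty$, uniformly over all such instances of all orders.
\item[(ii)] If $c>1$ and $d$ is large, then there are pure instances of
arbitrarily large order $n$ with $\lmin(X)\le3d/((c-1)n)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $Y=mX-I$ and $\xi=r/m$. Each row of $Y$ has at most $d+1$ nonzero
entries, and $\Delta/m=R-I-\xi K=-(RY+\xi K)$, where $R=(I+Y)^{-1}$. As
$Y\ast\Delta\ge0$, condition (\ref{sign}) holds with $M=I$ and $F=0$. Fix
$s\in(c,1)$ and suppose $\|Y\|\le s$. Summing (\ref{sign}) over a column shows
that $g=Ye_j$ satisfies $\|g\|^2/2\le g^TRg\le\xi\|g\|$. Proposition \ref{key},
with $d+1$ in place of $d$, then gives $\|Y\|\le c+o(1)$. Since $Y=0$ at $S=mI$,
continuity extends this bound to every instance. It remains to note that
$m\to1$.

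(ii) Let $q$ be the largest prime with $q+4\le d$. Let $A$ be the incidence graph
used above, of order $p=2(q^2+q+1)$, and let $P_\pm$ be its eigenprojections for
$\pm(q+1)$. Their entries are $\pm1/p$, and $P_+=J/p$. The matrix
$B=A-(q+1)(P_+-P_-)$ has norm $\sqrt q$ and zero diagonal, and takes a common
value $b=1-\cO(1/q)$ on the edges.

There are connected cubic graphs of arbitrarily large order $N$ whose Laplacian
$L$ has all its nonzero eigenvalues above an absolute positive constant
\cite{HoLiWi06}. Put $n=Np$, $\tau=q^{-3/4}$ and $\gamma=(c-1)/(2q)$, and define
\[
H=\tau L+\frac{I_N}{\gamma n},\qquad
X=I_N\otimes\left(I_p-\frac{A}{q+1}\right)+H\otimes I_p .
\]
Then $\lmin(X)=1/(\gamma n)$, and each row of $X$ has $q+4$ nonzero off-diagonal
entries. Let $\Omega$ be the set of zeros of $X$. For large $N$ we have
$H=\cO(\tau)$ and $H^{-1}=\gamma pJ_N+\cO(1/\tau)$. Decomposing along the
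eigenspaces of $A$ gives
\[
X^{-1}=H^{-1}\otimes P_++(2I+H)^{-1}\otimes P_-
+(I+H)G\otimes(I-P_+-P_-)+G\otimes\frac{B}{q+1},
\]
where $G=((I+H)^2-q(q+1)^{-2}I)^{-1}=I+\cO(\tau)$. Hence $X^{-1}$ takes a common
value
\[
w_\nu=\gamma+1/q+\cO(q^{-5/4})
\]
on the edges of the $\nu$th copy of $A$. Let $T$ agree with $X^{-1}-I$ on the
support of $L\otimes I_p$, which includes the diagonal, and vanish elsewhere.
The same formula shows that the entries of $T$ are $\cO(\tau)$. There are at
most four in each row, so $\|T\|=\cO(\tau)$.

The matrix $S=I+\Diag(w_\nu/b)\otimes B+T$ agrees with $X^{-1}$ outside
$\Omega$, and
\[
\|S-I\|\le\frac{(c+1)/2+o(1)}{\sqrt d}.
\]
So $S$ is positive definite with condition number less than $\kappa$ for large
$d$, and $X$ is the solution for $S$ by Proposition \ref{kkt}. Dividing $S$ by
$\lmin(S)=1+o(1)$ gives the required instance.
\end{proof}

By Proposition \ref{kkt}, the order $1/n$ in (ii) is the smallest possible.

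\section{Numerical illustration}\label{numerical}

In this section, we evaluate Theorem \ref{groups} for $n$ variables divided into
$N=n/2$ conditionally independent pairs. Table \ref{table} lists the root of
(\ref{root}) for $k=2$. The entries in the first two rows are the exact
worst-case values of $\lmax(X)$. Those in the third row are attained by the
instance (\ref{example}), and so are lower bounds on the worst case.

\begin{table}[h]
\caption{The root $\lambda_{n/2}(\kappa)$ for conditionally independent pairs}
\label{table}
\centering
\begin{tabular}{|c||r|r|r||c|}
\hline
$\kappa$ & $n=100$ & $n=1000$ & $n=10000$ & $n\to\infty$\\
\hline
2.5 & 3.06 & 3.85 & 3.98 & $4$\\
3.0 & 5.26 & 16.06 & 50.25 & $\sqrt n/2$\\
3.5 & 8.00 & 54.19 & 504.46 & $n/20$\\
\hline
\end{tabular}
\end{table}

For (\ref{example}) we have $\log\det S=(N-1)\log\kappa$. When $\kappa=2.5$ and
$n=10000$, the bound $\beta_\rho$ therefore exceeds $4500$, whereas the true
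eigenvalue is below $4$. When $\kappa=3.5$, even an exact estimate of the
eigenvalue grows linearly with $n$.

\section{Concluding remarks}\label{conclusion}

In this paper, we showed that sparse prior knowledge keeps the solution of
(\ref{prob}) bounded below a threshold on the condition number of the data, and
can produce an eigenvalue of order $n$ above it. We found the threshold exactly
for conditionally independent groups and asymptotically for bounded degree, and
we characterized the subgraph-closed families for which it exceeds $1$. These
are worst-case results, and in the examples the prescribed zeros conflict with
the data. The lower bounds concern the eigenvalue that enters the complexity
estimates of \cite{Lu09,Lu10}. They are not lower bounds on the number of
iterations of any method.

Two questions remain open. The first is the exact value of $\kappa_d$ for
$d\ge2$. Theorem \ref{groups} gives $\kappa_2\le5/2$, and we do not know whether
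$\kappa_d\ge1+2/\sqrt d$ holds for every $d$, as it does with equality for
$d=1$. The second is the growth of $\Lambda(n,\kappa^*)$ for classes other than
those of Subsection \ref{sec-groups}.

\begin{thebibliography}{99}

\bibitem{BeKa52}
{\sc T.~H.~Berlin and M.~Kac}, {\em The spherical model of a ferromagnet},
Phys. Rev., 86 (1952), pp.~821--835.

\bibitem{CoTh73}
{\sc J.~M.~Combes and L.~Thomas}, {\em Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973),
pp.~251--270.

\bibitem{DaHaKo14}
{\sc E.~R.~van Dam, W.~H.~Haemers, and J.~H.~Koolen}, {\em Regular graphs with
maximal energy per vertex}, J. Combin. Theory Ser. B, 107 (2014), pp.~123--131.

\bibitem{DaBaEl08}
{\sc A.~d'Aspremont, O.~Banerjee, and L.~El Ghaoui}, {\em First-order methods
for sparse covariance selection}, SIAM J. Matrix Anal. Appl., 30 (2008),
pp.~56--66.

\bibitem{DaDo07}
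{\sc K.~R.~Davidson and A.~P.~Donsig}, {\em Norms of Schur multipliers},
Illinois J. Math., 51 (2007), pp.~743--766.

\bibitem{De72}
{\sc A.~P.~Dempster}, {\em Covariance selection}, Biometrics, 28 (1972),
pp.~157--175.

\bibitem{GuRa15}
{\sc D.~Guillot and B.~Rajaratnam}, {\em Functions preserving positive
definiteness for sparse matrices}, Trans. Amer. Math. Soc., 367 (2015),
pp.~627--649.

\bibitem{GuRaRo12}
{\sc D.~Guillot, B.~Rajaratnam, B.~T.~Rolfs, A.~Maleki, and I.~Wong},
{\em Iterative thresholding algorithm for sparse inverse covariance estimation},
arXiv:1211.2532, 2012.

\bibitem{HoLiWi06}
{\sc S.~Hoory, N.~Linial, and A.~Wigderson}, {\em Expander graphs and their
applications}, Bull. Amer. Math. Soc., 43 (2006), pp.~439--561.

\bibitem{KuOs04}
{\sc D.~K\"uhn and D.~Osthus}, {\em Every graph of sufficiently large average
degree contains a $C_4$-free subgraph of large average degree}, Combinatorica,
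24 (2004), pp.~155--162.

\bibitem{Lu09}
{\sc Z.~Lu}, {\em Smooth optimization approach for sparse covariance selection},
SIAM J. Optim., 19 (2009), pp.~1807--1827.

\bibitem{Lu10}
{\sc Z.~Lu}, {\em Adaptive first-order methods for general sparse inverse
covariance selection}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2000--2016.

\bibitem{RaWaRaYu11}
{\sc P.~Ravikumar, M.~J.~Wainwright, G.~Raskutti, and B.~Yu},
{\em High-dimensional covariance estimation by minimizing $\ell_1$-penalized
log-determinant divergence}, Electron. J. Stat., 5 (2011), pp.~935--980.

\bibitem{YuLi07}
{\sc M.~Yuan and Y.~Lin}, {\em Model selection and estimation in the Gaussian
graphical model}, Biometrika, 94 (2007), pp.~19--35.

\bibitem{ZhFaSo18}
{\sc R.~Y.~Zhang, S.~Fattahi, and S.~Sojoudi}, {\em Large-scale sparse inverse
covariance estimation via thresholding and max-det matrix completion}, in
Proceedings of the 35th International Conference on Machine Learning, PMLR 80,
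2018.

\end{thebibliography}
\end{document}
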